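# The Limits of Reward Shaping: Square-Root and Cube-Root Laws for Independently Perturbed Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Pacchiano, Zhai, Kakade and Levine showed that a multiplicative approximation of the optimal value function lets an optimistic learner prune the state space. Their experiments build this approximation by scaling the value of each state by an independent random factor. We determine the minimax regret in that model, up to universal constants, for deterministic MDPs with horizon $H$ and any number of states. Reaching a fixed small relative error takes $\exp\Theta(H)$ episodes when the factors are adversarial, $\exp\Theta(H^{1/2})$ when they are independent and uniform, and $\exp\Theta(H^{1/3})$ when the MDP is also a tree. Beam search with lookahead attains all three rates. Their algorithm, UCBVI-Shaped, can have linear regret for $\exp\Omega(H)$ episodes even in the easiest case.

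## 1 Introduction

Reward shaping is meant for problems that are too large to explore. Gupta et al. [1] model it by a function $\tilde V$ that sandwiches the optimal value, $\tilde V\le V^\star\le\beta\tilde V$. Their algorithm clips its value estimates at $\beta\tilde V$, and its regret scales with the number of states that this clipping fails to rule out. That number can still be exponential in the horizon.

Their experiments have more structure than their theorem uses: the dynamics are deterministic, and the ratios $\tilde V(s)/V^\star(s)$ are drawn independently. Each ratio is drawn only once, so revisiting a state does not average its error away. We ask:

> *How many episodes does the best learner need when the shaping has bounded, persistent, independent errors?*

The answer is a stretched exponential, and its exponent depends on whether trajectories can merge. Trees have the most states, yet they are easier than general MDPs. On a tree with $|\mathcal S|$ states, UCBVI-Shaped can need $|\mathcal S|^{\Omega(1)}$ episodes. We improve this to $\exp O((\log|\mathcal S|)^{1/3})$ and prove that the exponent cannot be lowered.

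The gain comes from the inequality $\tilde V\le V^\star$, which optimism does not use. A large value of $\tilde V$ proves that a good trajectory exists, and independence places such proofs at short intervals along good trajectories.

## 2 Related Work

**Reward shaping and advice.** Golowich and Moitra [2] and Gupta et al. [1] bound regret by the part of the MDP that a prediction leaves unresolved. Our rates do not depend on the number of states. For adversarial errors, the benefit of lookahead [3] and exponential lower bounds on trees [4] are well known. We include that case only as a baseline.

**Search with inaccurate heuristics.** Huyn, Dechter and Pearl [5] studied independent relative errors and showed that A\* has exponential expected cost. Dinh et al. [6] analyze A\* under a worst-case sandwich, and Asai [7] bounds the cost of greedy best-first search under persistent noise. These results concern particular algorithms. Boczkowski et al. [8] study search for a single target with permanently faulty direction pointers. Verifier-guided sampling and beam search are analyzed in [9, 10] under different error models. To our knowledge, the minimax rates over all learners and all reward functions in Theorem 5.5(b, c) are new.

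**Selection and barriers.** Karp and Pearl [11] and Pemantle [12] search trees whose rewards are random. Here the rewards are arbitrary and only the advice is random. Our beam analysis borrows the comparison between selection and a linear barrier from branching random walks [13]. It also uses an infinite-product estimate familiar from bootstrap percolation [14].

## 3 Overview

We consider finite deterministic MDPs with $A\ge2$ actions and rewards in $[0,1]$. As in [1], the states are divided into disjoint layers $0,\dots,H$. The start state $s_0$ has $V^\star(s_0)>0$, and $V^\star=\tilde V=0$ on layer $H$. The MDP is a *tree* if distinct action sequences from $s_0$ reach distinct states.

The learner knows the rewards $r$, the function $\tilde V$ and the error model, but not the transitions. $\mathrm{Regret}(T)$ is $TV^\star(s_0)$ minus the reward collected in $T$ episodes. We study

$$\mathcal R(T)=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \frac{\mathbb E[\mathrm{Regret}(T)]}{T\,V^\star(s_0)},$$

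with no bound on the number of states. Random shaping errors are drawn once, after the MDP is fixed, and the expectation includes them.

**Theorem 3.1 (Informal).** *Fix $A$ and $\beta$. Then $\mathcal R(T)$ is of order $H/\log T$ for adversarial errors, $H/\log^2T$ for independent errors, and $H/\log^3T$ for independent errors on trees.*

Write $w=1-1/\beta\in(0,1)$. Each result names the assumption it uses.

**Assumption 1 (Sandwich).** $(1-w)V^\star(s)\le\tilde V(s)\le V^\star(s)$ for all $s$.

**Assumption 2 (Independent scaling).** $\tilde V(s)=\xi_sV^\star(s)$, where the $\xi_s$ are independent and uniform on $[1-w,1]$.

The experiments of [1] draw factors from $[1-b,1+b]$ without naming a law. Taking the uniform law and dividing by $1+b$ gives Assumption 2. Our upper bounds need only a tail condition.

**Assumption 3 (Independent underestimates).** $\tilde V(s)=e^{-\eta_s}V^\star(s)$, where the $\eta_s\ge0$ are independent and $\mathbb P(\eta_s\ge x)\le e^{-x/w}$ for all $x\ge0$.

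Assumption 2 implies the other two. Indeed, for $y\in[1-w,1]$, Bernoulli's inequality gives $\mathbb P(\xi_s\le y)=1-(1-y)/w\le y^{1/w}$.

**Contributions.** We prove matching upper and lower bounds for independent errors, and we separate UCBVI-Shaped from the optimal learner. We also show that the inequality $V^\star\le\beta\tilde V$ alone gives no such gain, even with independent errors.

## 4 The Beam-Shaped Algorithm

For an action sequence $x$ of length at most $H$, let $s(x)$ be the state it reaches and $g(x)$ the reward it collects. Its *score* is

$$z(x)=\max\big\{g(y)+\tilde V(s(y)):\ y\text{ extends }x\text{ by }0,\dots,k-1\text{ actions},\ |y|\le H\big\}.$$

The maximum includes every depth in the lookahead window.

**Algorithm 1: Beam-Shaped$(k,N)$**

1. Set $m=\lceil H/k\rceil$ and $B_0=\{\varnothing\}$.
2. For $i=1,\dots,m$:
   - Let $C_i$ be the set of all extensions of members of $B_{i-1}$ to length $\min(ik,H)$.
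   - Compute $z(x)$ for each $x\in C_i$ by playing all its lookahead extensions.
   - Let $B_i$ hold the $N$ highest-scoring members of $C_i$, or all of them if there are fewer. Break ties by a fixed rule.
3. Play the highest-scoring member $\hat x$ of $B_m$ in all remaining episodes.

The search uses at most $mNA^{2k}$ episodes. It reads $r$ and $\tilde V$ only at states it visits.

## 5 Analyzing the Minimax Regret

### 5.1 Guarantees for Beam-Shaped

Let $u(x)=g(x)+V^\star(s(x))$ be the best return available after $x$. Fix an optimal policy $\pi^\star$ that does not depend on the errors. Write $\tilde V=e^{-\eta}V^\star$, with $\eta=0$ on layer $H$. Let $\zeta(x)$ be the least value of $\eta$ among the states reached by following $\pi^\star$ from $s(x)$ for $0,\dots,k-1$ steps, stopping at layer $H$.

**Lemma 5.1.** *If $\eta\ge0$, then $e^{-\zeta(x)}u(x)\le z(x)\le u(x)$. Under Assumption 3, $\mathbb P(\zeta(x)\ge t)\le e^{-t/\sigma}$, where $\sigma=w/k$.*

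**Proposition 5.2.** *Let $\mathcal L=\mathbb E[1-g(\hat x)/V^\star(s_0)]$ and $N\ge2$.*

- *(a) Under Assumption 1, $\mathcal L\le wH/k$.*
- *(b) Under Assumption 3, $\mathcal L\le wH/k^2$.*
- *(c) Under Assumption 3, on every tree,*
$$\mathcal L\le\frac{\pi^2\sigma m}{3\ln N}+\sigma(1+\ln m)+me^{-\sqrt N}.$$

### 5.2 Hard Instances

A *lock* is a complete $A$-ary tree of depth $dn$ with a *key* in $[A]^{dn}$. At the leaf spelled by the key, every action pays a bonus $\gamma$. All other rewards in the lock are zero.

We arrange locks in $M=\lfloor(H-1)/(dn+1)\rfloor\ge1$ stages, with $\gamma\le1/M$ and independent uniform keys. There are two versions.

- In the *merged* version, each stage has one lock, and all actions at its leaves lead to the root of the next.
- In the *tree* version, each action at each leaf leads to a separate lock.

After stage $M$, the remaining steps run through complete trees in which the last action pays 1 and the others pay 0. Thus $V^\star(s_0)=1+M\gamma\le2$. In stage $j$, states off the key path have value $v_0=1+(M-j)\gamma$, and states on it have value $v_1=v_0+\gamma$.

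Given the keys, the shaping values will be independent. Their law is $\mu_1$ on key paths and $\mu_0$ off them, where both laws may depend on the stage. After stage $M$, the law depends only on the layer.

A *local* learner knows the transition graph, but sees $r(s,\cdot)$ and $\tilde V(s)$ only when it visits $s$.

**Lemma 5.3.** *Suppose that in each stage there is a set $\Gamma$ with $\mu_1(\Gamma)\le p$ and $\mu_1\le\rho\mu_0$ outside $\Gamma$, where $\rho\ge1$. Put*

$$q=dp+T(\rho/A)^d.$$

*Let $K=1$ in the merged version and $K=T$ in the tree version. If $Kq^n\le1/2$, then every local learner that plays at most $T$ episodes has expected normalized regret at least $M\gamma/4$.*

The learner of [1] sees all of $r$ and $\tilde V$ in advance. Adding unreachable states removes this advantage.

**Lemma 5.4.** *Suppose also that, for each stage, the real line splits into finitely many cells, on each of which $\mu_0$ and $\mu_1$ are multiples of a common probability measure. Then $\mathcal R(T')\ge M\gamma/4$ for all $T'\le T$, in the corresponding error model and class of MDPs.*

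Our main result follows. The symbol $\asymp$ hides only universal constants.

**Theorem 5.5.** *Let $(AH/w)^8\le T\le A^{H/4}$ and $\ell=\log_AT$.*

*(a) Under Assumption 1, for deterministic MDPs and also for trees,*
$$\mathcal R(T)\asymp\min\{1,\ wH/\ell\}.$$

*(b) Under Assumption 2, for deterministic MDPs,*
$$\mathcal R(T)\asymp\min\{1,\ wH/\ell^2\}.$$

*(c) Under Assumption 2, for trees, if $\ln T\le H^{2/5}$,*
$$\mathcal R(T)\asymp\min\{1,\ wH/(\ell^3\ln A)\}.$$

*Beam-Shaped with $k=\lfloor\ell/4\rfloor$ and $N=\lfloor T^{1/4}\rfloor$ attains all three rates.*

**Corollary 5.6.** *Fix $A$, $w$ and $\varepsilon\in(0,1/4)$, and let $T_\varepsilon$ be the least $T$ with $\mathcal R(T)\le\varepsilon$. For all large $H$, in cases (a), (b) and (c) respectively,*

$$\log_AT_\varepsilon\ \asymp\ H\min\Big\{1,\frac w\varepsilon\Big\},\qquad\Big(\frac{wH}{\varepsilon}\Big)^{1/2},\qquad\Big(\frac{wH}{\varepsilon\ln A}\Big)^{1/3}.$$

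### 5.3 Proof Intuitions and Sketch for Theorem 5.5

**Fewer decisions.** With $T$ episodes, the learner can look about $\ell$ steps ahead. It then makes about $H/\ell$ decisions, each of which loses at most a fraction $w$.

**Better decisions.** The smallest of $\ell$ independent errors along an optimal path is about $w/\ell$. This saves a second logarithm.

**Independent continuations.** If the beam's cutoff score stays low, the optimal path is never discarded. If the cutoff is ever high, the beam contains $N$ good prefixes. On a tree, their optimal continuations have independent errors. Each stays above a barrier that falls at rate $\lambda$ with probability at least $\exp(-\pi^2\sigma/(6\lambda))$. One of them is therefore likely to survive when $\lambda$ is of order $\sigma/\ln N$. This saves the third logarithm.

**Lower bounds.** Take $d\approx3\ell$ and $\gamma\approx w/d$. With constant probability, a segment of $d$ key states shows no revealing shaping value, and the segment is too long to guess. On a tree, the learner can try $T$ locks and abandon the difficult ones. Keys with $n\approx\ln T$ segments make it likely that all these attempts fail.

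Full proofs are in Appendix A.

## 6 Which Properties of the Shaping Matter?

### 6.1 Can UCBVI-Shaped attain these rates?

It cannot, so no sharper analysis of that algorithm would give them. Let $\delta$ be its confidence parameter.

**Proposition 6.1.** *For $H\ge3$ there is a tree on which, under Assumption 2 and with probability at least $1/16$, UCBVI-Shaped satisfies*

$$\mathrm{Regret}(T)\ge\frac w8(T-1)-12\beta\ln\frac{2|\mathcal S|AT}{\delta}\qquad\text{for all }T\le\frac38\Big(\frac{3A}4\Big)^{H-2}.$$

### 6.2 Which half of the sandwich helps?

The formal assumption in [1] keeps only $V^\star\le\beta\tilde V$. Of the two mirror-image models below, the second satisfies that assumption with factor 1, and it is the harder one.

**Proposition 6.2.** *Let the $\eta_s$ be independent exponentials of mean $w$, and let $T$ be as in Theorem 5.5. If $\tilde V=e^{-\eta}V^\star$, then rates (b) and (c) hold. If $\tilde V=e^{+\eta}V^\star$, then the lower bound in (a) holds, even on trees.*

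### 6.3 How do the exponents depend on the error law?

**Proposition 6.3.** *Fix $\alpha>0$, $A$, $w$ and $\varepsilon\in(0,1/4)$. Replace the tail bound in Assumption 3 by $\exp(-(x/w)^\alpha)$, and let the supremum in $\mathcal R$ range over all such error laws, which may vary by state. Then $\ln T_\varepsilon=\Theta(H^{\alpha/(\alpha+1)})$ for deterministic MDPs and $\ln T_\varepsilon=\Theta(H^{\alpha/(2\alpha+1)})$ for trees.*

## 7 Discussion

A worst-case sandwich leaves the cost of learning exponential in the horizon. Independent errors reduce it to a stretched exponential, for a learner that uses the shaping to certify good trajectories.

Our results need independence across time-indexed states. They also need a restriction on the dynamics. If the first transition is uniform over a huge set of states, each with its own unknown good action, then even $\tilde V=V^\star$ does not help. We have not determined the leading constants in Corollary 5.6.

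## References

1. A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, S. Levine. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. NeurIPS, 2022.
2. N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT, 2022.
3. Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. NeurIPS, 2020.
4. S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
5. N. Huyn, R. Dechter, J. Pearl. Probabilistic analysis of the complexity of A\*. Artificial Intelligence, 1980.
6. H. Dinh, H. Dinh, L. Michel, A. Russell. The time complexity of A\* with approximate heuristics on multiple-solution search spaces. JAIR, 2012.
7. M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456.
8. L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403.
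9. D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
10. Q. He, Y. Huang, Y. Cheng, Y. Chen, Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672.
11. R. Karp, J. Pearl. Searching for an optimal path in a tree with random costs. Artificial Intelligence, 1983.
12. R. Pemantle. Search cost for a nearly optimal path in a binary tree. Annals of Applied Probability, 2009.
13. J. Bérard, J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. Communications in Mathematical Physics, 2010.
14. A. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. Probability Theory and Related Fields, 2003.

## Appendix A: Full Proofs

### A.1 Proof of Lemma 5.1

Since $g\ge0$ and $\eta\ge0$, every sequence $y$ satisfies

$$e^{-\eta_{s(y)}}u(y)\le g(y)+\tilde V(s(y))\le u(y).$$

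The function $u$ never increases under extension, and it is constant along $\pi^\star$. This gives both bounds on $z(x)$.

If the window reaches layer $H$, then $\zeta(x)=0$. Otherwise $\zeta(x)$ is the minimum of $k$ independent errors, which gives the tail bound. ∎

### A.2 Proof of Proposition 5.2

Write $V=V^\star(s_0)$. For $x\in B_i$ and $j\ge i$, let $x^{(j)}$ be the extension of $x$ by $\pi^\star$ to length $\min(jk,H)$.

Let $\mathcal F_i$ be generated by the errors in layers of index less than $(i+1)k$. The beam $B_i$ and its scores are $\mathcal F_i$-measurable. For $i<j<m$, the variable $\zeta(x^{(j)})$ involves only layers $jk,\dots,jk+k-1$. Also $\zeta(x^{(m)})=0$, and $z=u=g$ on $B_m$.

**Parts (a) and (b).** Let $x_i$ be the top member of $B_i$. Its extension $x_i^{(i+1)}$ lies in $C_{i+1}$, so Lemma 5.1 gives

$$u(x_{i+1})\ge z(x_{i+1})\ge z\big(x_i^{(i+1)}\big)\ge e^{-\zeta(x_i^{(i+1)})}\,u(x_i).$$

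The factor for $i=m-1$ equals 1. Under Assumption 1, each other factor is at least $1-w$, so $\mathcal L\le(m-1)w$. Under Assumption 3, each $\zeta(x_i^{(i+1)})$ has conditional mean at most $\sigma$ given $\mathcal F_i$. Since $1-e^{-t}\le t$, we get $\mathcal L\le(m-1)\sigma$. Finally, $m-1\le H/k$.

**Part (c).** Put $\lambda=\pi^2\sigma/(3\ln N)$. Call $x\in B_i$ *lucky* if

$$\zeta(x^{(j)})<\lambda(j-i)\qquad\text{for all }i<j\le m.$$

On a tree, different pairs $(x,j)$ with $x\in B_i$ involve disjoint sets of states. Given $\mathcal F_i$, the members of $B_i$ are therefore lucky independently, each with probability at least

$$\prod_{t\ge1}\big(1-e^{-t\lambda/\sigma}\big)\ \ge\ \exp\int_0^\infty\ln\big(1-e^{-t\lambda/\sigma}\big)\,dt\ =\ e^{-\pi^2\sigma/(6\lambda)}\ =\ N^{-1/2}.\tag{1}$$

The inequality holds because the integrand is increasing.

Let $G$ be the event that every beam of size $N$ has a lucky member. By (1), $\mathbb P(G^c)\le me^{-\sqrt N}$.

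Let $D=\max_{1\le j\le m}\zeta(\varnothing^{(j)})$. Then

$$\mathbb ED\le\int_0^\infty\min\{1,me^{-t/\sigma}\}\,dt=\sigma(1+\ln m).$$

We claim that $g(\hat x)\ge Ve^{-D-\lambda m}$ on $G$. For $1\le j\le m$, let $\theta_j$ be the lowest score in $B_j$ if $|B_j|=N$, and let $\theta_j=0$ otherwise. Every member of $C_j$ with score above $\theta_j$ is kept.

*Case 1: $\theta_j<Ve^{-D}$ for all $j$.* Then $z(\varnothing^{(j)})\ge Ve^{-D}>\theta_j$ for all $j$. By induction the optimal path stays in the beam, so $g(\hat x)=V$.

*Case 2: some $\theta_j\ge Ve^{-D}$.* Choose $i$ to maximize $\theta_ie^{\lambda i}$. Then $\theta_i\ge Ve^{-D-\lambda m}>0$. Hence $|B_i|=N$, and $B_i$ has a lucky member $x$, with $u(x)\ge z(x)\ge\theta_i$. For every $j>i$,

$$z(x^{(j)})\ge e^{-\zeta(x^{(j)})}u(x)>e^{-\lambda(j-i)}\theta_i\ge\theta_j.$$

By induction $x^{(m)}\in B_m$, so $g(\hat x)\ge u(x)\ge\theta_i$.

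This proves the claim. Therefore $\mathcal L\le\lambda m+\mathbb ED+\mathbb P(G^c)$. ∎

### A.3 Proof of Lemma 5.3

Fix a lock. For $0\le t\le n$, let $x_t$ be the state at depth $td$ on its key path, and let $E_t$ be the event that the learner visits $x_t$. We show that $\mathbb P(E_{t+1})\le q\,\mathbb P(E_t)$ for $t<n$.

Let $W$ be the set of strict descendants of $x_t$ within this lock. Condition on the following data $\mathcal G$:

- the learner's random seed and all other keys;
- the first $td$ letters of this key;
- all shaping values outside $W$.

The learner cannot enter $W$ before visiting $x_t$, so $\mathcal G$ determines $E_t$. The rest of the key is still uniform given $\mathcal G$. Since $E_{t+1}\subseteq E_t$, it suffices to prove $\mathbb P(E_{t+1}\mid\mathcal G)\le q$.

Define a reference environment that agrees with $\mathcal G$ outside $W$. Inside $W$, it has zero rewards and independent shaping values of law $\mu_0$. For each of the $A^d$ states $y$ lying $d$ steps below $x_t$, let $Q(y)$ be the probability that the learner visits $y$ in this environment. An episode visits at most one such state, so $\sum_yQ(y)\le T$.

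Let $W_y$ be $W$ with $y$ and its descendants removed. Before its first visit to $y$, the learner sees no state of $W\setminus W_y$. If $x_{t+1}=y$, all true rewards on $W_y$ are zero. The event of visiting $y$ is then the same function of the shaping values on $W_y$ in both environments.

The two product laws on $W_y$ differ only at the $d-1$ states strictly between $x_t$ and $y$. In the true environment, one of these values lies in $\Gamma$ with probability at most $dp$. Outside that event, the true law is at most $\rho^{d}$ times the reference law. Hence

$$\mathbb P(E_{t+1}\mid\mathcal G,\ x_{t+1}=y)\le dp+\rho^dQ(y).$$

Averaging over $y$ gives the bound $q$.

It follows that $\mathbb P(E_n)\le q^n\,\mathbb P(E_0)$. The learner enters at most $K$ locks of any stage. Summing over the locks of a stage, it collects that stage's bonus in some episode with probability at most $Kq^n\le1/2$. Every episode therefore loses at least $M\gamma/2$ in expectation. Dividing by $V^\star(s_0)\le2$ finishes the proof. ∎

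### A.4 Proof of Lemma 5.4

Use a single cell for each layer after stage $M$. The *signature* of a state consists of its layer, its reward vector and the cell containing its shaping value. The *description* $X$ of an instance consists of its keys and all signatures. It takes finitely many values, and we call its law $P$. Given $X$, the shaping values are independent, with laws determined by the signatures.

Take $J$ independent copies of the instance, with descriptions $X_1,\dots,X_J$, and start the learner in the first copy. Name the states of each layer by a uniformly random permutation. For fixed keys and names, this is an MDP in the required class, with shaping from the required model. The learner receives the table $\mathsf{Tab}$ of rewards and shaping values, indexed by name.

Let $\hat P$ be the empirical distribution of $X_1,\dots,X_J$. Given the descriptions, the law of $\mathsf{Tab}$ depends only on the number of states of each signature, and so only on $\hat P$. Exchangeability now gives two facts.

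1. Given $(\hat P,\mathsf{Tab})$, the description $X_1$ has law $\hat P$.
2. Given $(X_1,\hat P,\mathsf{Tab})$, the names in the first copy form a uniformly random signature-preserving injection into the table.

A local learner can imitate this experiment. It privately samples $(\hat P,\mathsf{Tab})$ and runs the given learner on that table. On first reaching a state, it reports a uniformly random unused name with the same signature. If there is none, it acts arbitrarily from then on.

By fact 2, the actions have the same conditional law in both experiments given $(X,\hat P,\mathsf{Tab})$, whenever $\hat P(X)>0$. By fact 1, the two laws of this triple are at total variation distance $\mathbb E\|\hat P-P\|_{\mathrm{TV}}$. This tends to zero as $J\to\infty$.

Normalized regret is a $[0,1]$-valued function of the keys and actions. By Lemma 5.3, the given learner's expected normalized regret is at least $M\gamma/4-o(1)$. Some fixed choice of keys and names does at least as badly as this average. Letting $J\to\infty$ proves the lemma. ∎

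### A.5 Proofs of Theorem 5.5 and Corollary 5.6

The range of $T$ implies $\ell\ge8$, $H\ge32$ and $\ln T\ge33$.

**Upper bounds.** We have $k\ge\ell/8$, $m\le2H/k$, $\ln N\ge\frac18\ln T$ and $\sqrt N\ge H/w$. The search takes at most $HT^{3/4}$ episodes, which is at most a fraction $w/H$ of all episodes. Also $me^{-\sqrt N}\le2w/H$. All three claimed rates are at least $w/H$, so these terms are absorbed.

Parts (a) and (b) now follow from Proposition 5.2. In part (c), $k\le\ln T\le H^{2/5}$, so

$$1+\ln m\le5H^{1/5}\le 5m/\ln T.$$

Proposition 5.2(c) then gives $\mathcal L=O(\sigma m/\ln T)=O\big(wH/(\ell^3\ln A)\big)$.

**Lower bounds.** Let $d=\lceil3\ell\rceil$, so that $A^d\ge T^3$. Put $\gamma=\min\{\bar\gamma,1/M\}$, with the following choices.

| Case | Version | $n$ | $\bar\gamma$ |
|---|---|---|---|
| (a) | tree | $1$ | $w/8$ |
| (b) | merged | $1$ | $w/(8d)$ |
| (c) | tree | $\lceil\ln T\rceil$ | $w/(8d)$ |

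We first check that $dn+2\le H$. For $n=1$, we have $d+2\le4\ell\le H$. In case (c), writing $\tau=\ln T\ge33$,

$$dn+2\le(4.4\tau+1)(\tau+1)+2\le5\tau^2\le\tau^{5/2}\le H.$$

Hence $M\ge1$, and so $M\ge H/(8dn)$. Since $\gamma\le w/8$, we also have $(1-w)v_1<v_0$.

In case (a), set $\tilde V=v_0$ throughout each stage and $\tilde V=V^\star$ afterwards. Assumption 1 holds and $\mu_0=\mu_1$. Taking $p=0$ and $\rho=1$ gives $Kq\le1/T$. One cell suffices.

In cases (b) and (c), $\mu_i$ is uniform on $[(1-w)v_i,v_i]$. Take $\Gamma=(v_0,\infty)$, so that

$$\mu_1(\Gamma)=\frac{\gamma}{wv_1}\le\frac1{8d}.$$

The rest of the support of $\mu_1$ lies inside that of $\mu_0$, where $\mu_1$ has the smaller density. Thus we may take $\rho=1$, and $q\le1/8+T^{-2}\le1/4$. This gives $Kq^n\le1/4$ in case (b), and $Kq^n\le T^{1-\ln4}\le1/2$ in case (c). The cells are obtained by cutting the line at $(1-w)v_1$ and $v_0$.

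In every case, Lemma 5.4 gives

$$\mathcal R(T')\ge\frac14\min\Big\{1,\frac{H\bar\gamma}{8dn}\Big\}\qquad\text{for all }T'\le T.\tag{2}$$

Substituting $d\le4\ell$, and $n\le2\ell\ln A$ in case (c), proves the theorem.

**The corollary.** Take $\ell$ to be a small universal multiple of the claimed value. Then (2) exceeds $\varepsilon$ for all $T'\le T$. For a large universal multiple, the upper bound is at most $\varepsilon$. For large $H$, these choices lie in the range of the theorem, unless the large multiple in case (a) exceeds $H/4$. In that event, exhaustive search gives $T_\varepsilon\le\lceil A^H/\varepsilon\rceil$. ∎

### A.6 Proofs for Section 6

**Proof of Proposition 6.1.** UCBVI-Shaped [1, Algorithms 1 and 2] acts greedily with respect to

$$\hat Q=\min\{r+b+\hat{\mathbb P}\hat V,\ H\},\qquad\hat V(s)=\min\{\max_a\hat Q(s,a),\ \beta\tilde V(s)\}.$$

Its bonus $b$ is nonnegative and is capped at $2\beta\tilde V^{\max}$, where $\tilde V^{\max}=\max_s\tilde V(s)$. At an untried pair, we read $b$ as this cap and allow any nonnegative value for $\hat{\mathbb P}\hat V$. If a pair has been tried $\nu\ge1$ times and its successor has $\tilde V=0$, then $b\le12\beta\tilde V^{\max}\Lambda/\nu$, where $\Lambda=\ln(2|\mathcal S|AT/\delta)$.

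Take the complete tree. Action 1 at the root pays 1, and nothing is paid after it. Every other trajectory pays $1-w/8$ at its last step and nothing earlier. Then $\tilde V^{\max}\le1\le\beta\tilde V^{\max}$.

Call a nonterminal state below root action 2 *open* if $\xi_s\ge1-3w/4$. This has probability $3/4$, and it implies

$$\beta\tilde V(s)\ge\frac{1-7w/8}{1-w}\ge1+\frac w8.$$

Let $Z$ count the states of layer $H-1$ whose path is open in all of layers $1,\dots,H-1$. Then $\mathbb EZ=\frac34(3A/4)^{H-2}$. Grouping pairs of paths by their number $j+1$ of shared states gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j\ge0}A^{-j}(4/3)^{j+1}\le4.$$

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/16$.

Assume this event, and let $T\le\mathbb EZ/2$. Before each of the first $T$ episodes, some open path has an unvisited endpoint. The first untried pair on that path has $\hat Q\ge2$. The earlier pairs have exact empirical transitions and open successors. Backward induction gives $\hat Q(s_0,2)\ge1+w/8$.

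After $\nu\ge1$ plays of action 1, we have $\hat Q(s_0,1)\le1+12\beta\Lambda/\nu$. Action 1 is therefore played at most $1+96\beta\Lambda/w$ times. Every other episode loses $w/8$, which gives the bound. ∎

**Proof of Proposition 6.2.** The model $\tilde V=e^{-\eta}V^\star$ satisfies Assumption 3, so the upper bounds apply. Here $\mu_i$ has density $w^{-1}v_i^{-1/w}y^{1/w-1}$ on $(0,v_i]$. With $\Gamma=(v_0,\infty)$, we have $\rho=1$ and

$$\mu_1(\Gamma)=1-(v_0/v_1)^{1/w}\le\gamma/w.$$

The lower bounds (b) and (c) follow as before, with the cells cut at $v_0$.

For $\tilde V=e^{+\eta}V^\star$, the law $\mu_i$ has density $w^{-1}v_i^{1/w}y^{-1/w-1}$ on $[v_i,\infty)$. Use the locks of case (a), with $\Gamma=\varnothing$ and the cells cut at $v_1$. Since $(v_1/v_0)^{1/w}\le e^{1/8}$, we may take $\rho=e^{1/8}<A^{1/4}$. Then

$$Kq\le T^2A^{-3d/4}\le T^{-1/4}\le1/2,$$

so (2) applies. ∎

**Proof of Proposition 6.3.** Constants here may depend on $\alpha$, $A$ and $w$. We take $\ell$ to be a constant multiple of the claimed power of $H$.

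For the upper bounds, put $\sigma=wk^{-1/\alpha}$. Then $\mathbb P(\zeta(x)\ge t)\le e^{-(t/\sigma)^\alpha}$. It follows that $\mathbb E\zeta=O(\sigma)$ and $\mathbb ED=O(\sigma(1+\ln m)^{1/\alpha})=o(1)$. The bound in (1) becomes $e^{-c_\alpha\sigma/\lambda}$, where

$$c_\alpha=-\int_0^\infty\ln\big(1-e^{-t^\alpha}\big)\,dt<\infty.$$

Run the proof in A.2 with $\lambda=2c_\alpha\sigma/\ln N$. The normalized regret is $O(H\ell^{-1-1/\alpha})+o(1)$ in general, and $O(H\ell^{-2-1/\alpha})+o(1)$ on trees. For a large multiple, this is at most $\varepsilon$.

For the lower bounds, use the locks of cases (b) and (c) with $\bar\gamma=w(8d)^{-1/\alpha}$. They fit because $dn=o(H)$. Let the shaping be exact off the key paths. On a key path, let it equal $v_1$ with probability $p=(\gamma/w)^\alpha$, and $v_0$ otherwise.

The error is at most $\ln(v_1/v_0)\le\gamma$, and it is nonzero with probability $1-p\le e^{-(\gamma/w)^\alpha}$. The tail condition therefore holds. With $\Gamma=(v_0,\infty)$, $\rho=1$ and the cells cut at $v_0$, we again have $q\le1/4$, so (2) applies. For a small multiple, its right side equals $1/4>\varepsilon$. ∎
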